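# A Short Proof of Explicit Learning Curves for Transduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Derbeko, El-Yaniv and Meir (2004) gave an explicit PAC-Bayesian bound on the test error of a transductive Gibbs classifier, their Theorem 18. We derive it from a single observation: a certain product of weights, with one factor for each mistake of a hypothesis, has expectation at most one. The logarithm of this product is linear in the training and test errors. The proof therefore needs no hypergeometric estimates, no binary relative entropy and no passage through the full sample risk. The published statement requires a correction. With $m$ training points and $u$ test points, it fails for large samples whenever the ratio $m/u$ is fixed above $\rho^*=2.5128\ldots$. We prove it for all $m/u\le\rho^*$, with a smaller logarithmic term, and we prove a corrected bound for all $m$ and $u$. Both results hold for any loss with values in $[0,1]$. The other two general bounds of that paper are also proved, exactly as published.

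## 1. Introduction

An inductive learner is judged on points it has never seen. A *transductive* learner sees all the points in advance, receives the labels of a random subset, and is judged on the rest. Since the only randomness lies in the split, one may hope that error bounds for transduction have short combinatorial proofs. The obstacle is that a split into parts of prescribed sizes makes the points dependent.

In this paper we give such a proof for the explicit bound of Derbeko, El-Yaniv and Meir (2004), henceforth DEM. We take their main theorem to be Theorem 18, the bound for binary Gibbs classifiers. That theorem cannot be proved as printed, because it is false when the test set is small. We find the exact range of ratios $m/u$ for which it holds at all sample sizes, prove it throughout that range, and give a replacement that is always valid. DEM's Theorem 17 follows from the same argument. We also prove their Theorem 22, the bound for deterministic learners, by a short induction. That induction condenses the argument of Serfling (1974) and is not a new method.

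The first bounds for transduction, due to Vapnik (1982), are expressed implicitly through hypergeometric tails, as are those of Blum and Langford (2003). DEM obtained explicit bounds by combining Stirling estimates of these tails with the technique of McAllester (2003). The work closest to ours is that of Bégin, Germain, Laviolette and Roy (2014), whose route is the simplest earlier one known to us. They bypass the tail bound and estimate a hypergeometric exponential moment directly. This gives a sharper implicit inequality between binary relative entropies, which must then be inverted. Tang and Liu (2024) treat bounded losses by martingale methods.

Our approach works from the start with an inequality that is *linear* in the training and test errors. Its ingredients have precedents. Linear PAC-Bayesian inequalities with a free parameter are central to Catoni (2007), who also treats transduction when $u$ is a multiple of $m$. For paired samples with $u=m$, similar weightings of the two errors are used by Steinke and Zakynthinou (2020) and by Hellström and Durisi (2020). The product expansion in Section 3.1 is in the manner of Chvátal (1979). The reciprocal-probability device in Section 4.1 comes from the inductive PAC-Bayesian proof of Seeger (2002), as presented by Langford (2005). Our contribution is a choice of weights that yields DEM's explicit formula directly, together with the range of validity of that formula.

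## 2. Problem Setup and the Published Bounds

### 2.1 Problem Setup

Fix integers $m,u\ge1$ and put $N=m+u$ and $\rho=m/u$. We are given a full sample $X_{m+u}$ of $N$ points, labeled by a target function $\phi$. Repeated points are distinguished by their indices. The training set $X_m$ is a uniformly random $m$-subset, and the test set $X_u$ is its complement. For a hypothesis $h\in\mathcal H$ and a loss $\ell$, the training and test errors are

$$a_h=\frac1m\sum_{x\in X_m}\ell(h(x),\phi(x)),\qquad b_h=\frac1u\sum_{x\in X_u}\ell(h(x),\phi(x)).$$

A *prior* $\mathbf p$ is a distribution on $\mathcal H$ that may depend on the full sample but not on the split. A *posterior* $\mathbf q$ is any distribution on $\mathcal H$. Its Gibbs classifier has errors

$$a=\mathbf E_{h\sim\mathbf q}\,a_h,\qquad b=\mathbf E_{h\sim\mathbf q}\,b_h,$$

which DEM denote by $\hat R_{G_{\mathbf q}}(S_m)$ and $R_{G_{\mathbf q}}(X_u)$. We write $D(\mathbf q\|\mathbf p)$ for the Kullback-Leibler divergence and assume it is finite, since otherwise the bounds are trivial. Losses are measurable in $h$, logarithms are natural, and $\delta\in(0,1)$. The symbols $\mathbf E$ and $\mathbf{Pr}$ without a subscript refer to the split.

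### 2.2 The Bounds of Derbeko, El-Yaniv and Meir

For $m\ge2$ put

$$K_1=D(\mathbf q\|\mathbf p)+\ln\frac m\delta,\qquad K_2=K_1+7\ln(N+1).$$

DEM's Theorem 18 asserts that for the 0/1 loss, with probability at least $1-\delta$, every $\mathbf q$ satisfies

$$b\le a+\sqrt{\frac Nu\cdot\frac{2aK_2}{m-1}}+\frac{2K_2}{m-1}.\tag{1}$$

Their Theorem 17 makes the same assertion about

$$b\le a+\frac Nu\left(\sqrt{\frac{2aK_1}{m-1}}+\frac{2K_1}{m-1}\right).\tag{2}$$

Let $\rho^*=2.5128\ldots$ be the positive solution of $2\ln(1+\rho)=\rho$.

**Proposition 1** *Fix $\delta$ and a rational $\rho>\rho^*$. For all sufficiently large $m,u$ with $m/u=\rho$, there are a learning problem and a prior such that, on every split, some posterior violates (1). The same is true for $m=200$, $u=1$, $\delta=0.01$.*

**Proof** Take $N$ distinct points, all with true label $+1$, and let $1\le k\le u$. Let $\mathbf p$ be uniform on the labelings that assign $-1$ to exactly $k$ points. Given the split, let $\mathbf q$ be uniform on those whose $k$ negative points all lie in $X_u$. Then

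$$a=0,\qquad b=\frac ku,\qquad D(\mathbf q\|\mathbf p)=\ln\frac{\binom Nk}{\binom uk}\le k\ln\frac N{u-k+1}.$$

Take $k=\lfloor\sqrt u\rfloor$ and let $u\to\infty$. The right side of (1), divided by $b$, has upper limit at most $2\ln(1+\rho)/\rho<1$. In the numerical example take $k=1$. Then $b=1$, while the right side of (1) is less than $0.53$. ∎

The numerical example uses a point mass, so it also refutes DEM's Corollary 23. The faulty step in their proof is the estimate $D(\nu\|\mu)\ge(\nu-\mu)^2/(2\mu)$ for the binary relative entropy. It is valid for $\nu\le\mu$, but is also applied with $\nu>\mu$. To our recollection, Bégin et al. (2014) already noticed this step and replaced it by Pinsker's inequality, and we claim no priority for locating it.

## 3. Two Inequalities for Sampling without Replacement

The first inequality is all that the Gibbs bounds require. The second is used only in Section 4.2.

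### 3.1 A Product Inequality

**Lemma 2** *Fix a set of $k$ points of the full sample. Let $r$ of them fall in $X_m$ and $s=k-r$ in $X_u$. Then for $0<t<m$,*

$$\mathbf E\left[\left(1-\frac tm\right)^r\left(1+\frac tu\right)^s\right]\le1.$$

**Proof** Let $I_i$ indicate that the $i$th of the $k$ points is a test point. The quantity in brackets equals

$$\prod_{i=1}^k\left(1-\frac tm+\frac tm\cdot\frac Nu\,I_i\right).$$

Expanding gives a combination of products of distinct $I_i$, with nonnegative coefficients. A product of $j$ distinct indicators has expectation $\frac uN\cdot\frac{u-1}{N-1}\cdots\frac{u-j+1}{N-j+1}\le(u/N)^j$, the left side being zero if $j>u$. The expectation is therefore at most the value obtained by replacing every $I_i$ with $u/N$, and that value is $1$. ∎

**Remark 3** *Lemma 2 is also a case of Maclaurin's inequality, and of the comparison theorem of Hoeffding (1963) with the $k$ points, rather than the training set, regarded as the sample. This exchange of roles is what retains the dependence on $u$.*

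### 3.2 Serfling's Inequality by Induction

We use the elementary lemma of Hoeffding (1963): if a random variable $Y$ takes values in an interval of length $L$, then $\mathbf Ee^{\lambda(Y-\mathbf EY)}\le e^{\lambda^2L^2/8}$ for all real $\lambda$.

**Lemma 4 (Serfling, 1974)** *Let $n\ge u$ numbers in $[0,B]$ have mean $\mu$, and let $Z$ be the mean of a uniformly random $u$-subset of them. Then for all real $\lambda$,*

$$\mathbf Ee^{\lambda(Z-\mu)}\le e^{\lambda^2B^2V_n/8},\qquad V_n=\left(1+\frac1u\right)\left(\frac1u-\frac1n\right).$$

**Proof** For $n=u$ we have $Z=\mu$. For $n>u$, delete one number uniformly at random and choose the subset from the others. Their mean $\mu'$ has expectation $\mu$ and lies in an interval of length $B/(n-1)$. Apply the induction hypothesis to $Z-\mu'$, given the deletion, and then Hoeffding's lemma to $\mu'$. This proves the claim with $V_{n-1}+(n-1)^{-2}$ in place of $V_n$. Since $u\le n-1$,

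$$V_n-V_{n-1}=\frac{1+1/u}{n(n-1)}\ge\frac1{(n-1)^2}.\qquad∎$$

The deletion is one step of Serfling's martingale. The induction spares us the construction of that martingale and the separate estimate of $\sum_j j^{-2}$ (compare Bardenet & Maillard, 2015, Section 2).

## 4. PAC-Bayesian Bounds

### 4.1 Bounds for Gibbs Classifiers

**Theorem 5** *Let the loss take values in $[0,1]$ and let $\mathbf p$ be a prior. With probability at least $1-\delta$, every posterior $\mathbf q$ satisfies*

$$b\le a+\sqrt{2\left(\frac1m+\frac1u\right)aK}+\left(\frac1m+\frac1{2u}\right)K,\qquad K=D(\mathbf q\|\mathbf p)+\ln\frac{m+1}\delta.\tag{3}$$

**Proof** Suppose first that the loss is binary. Let $r_h=ma_h$ be the number of training mistakes of $h$, let $P_h(j)=\mathbf{Pr}\{r_h=j\}$, and put

$$W_h(t)=\left(1-\frac tm\right)^{ma_h}\left(1+\frac tu\right)^{ub_h},\qquad 0<t<m.$$

Lemma 2, applied to the points on which $h$ errs, gives $\mathbf EW_h(t)\le1$. For fixed $h$ and $t$, the variable $W_h(t)$ is a positive function of $r_h$. Keeping one term of its expectation shows that $W_h(t)\le1/P_h(r_h)$ for every split and every $t$.

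The expectation of $1/P_h(r_h)$ is the number of possible values of $r_h$, which is at most $m+1$. Apply Markov's inequality to $\mathbf E_{h\sim\mathbf p}[1/P_h(r_h)]$. With probability at least $1-\delta$ we obtain

$$\mathbf E_{h\sim\mathbf p}W_h(t)\le\frac{m+1}\delta\quad\text{for all }t\in(0,m).$$

Fix such a split and any $\mathbf q$, and let $f=d\mathbf q/d\mathbf p$. By Jensen's inequality,

$$\mathbf E_{h\sim\mathbf q}\ln W_h(t)-D(\mathbf q\|\mathbf p)=\mathbf E_{h\sim\mathbf q}\ln\frac{W_h(t)}{f(h)}\le\ln\mathbf E_{h\sim\mathbf p}W_h(t).$$

Hence

$$ma\ln\left(1-\frac tm\right)+ub\ln\left(1+\frac tu\right)\le K\quad\text{for all }t\in(0,m).\tag{4}$$

It remains to choose $t$. Write $t=m/(1+z)$ with $z>0$. Then (4) reads

$$b\le g(z)\left(\frac Km+a\ln\left(1+\frac1z\right)\right),\qquad g(z)=\frac\rho{\ln\left(1+\frac\rho{1+z}\right)}.\tag{5}$$

The midpoint and trapezoid rules for the convex function $1/x$ give

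$$\ln(1+v)\ge\frac v{1+v/2}\quad(v>0),\qquad\ln\left(1+\frac1z\right)\le\frac12\left(\frac1z+\frac1{1+z}\right).$$

Therefore $g(z)\le1+z+\rho/2$, and

$$g(z)\ln\left(1+\frac1z\right)\le1+\frac1{2z}+\frac\rho4\left(\frac1z+\frac1{1+z}\right)\le1+\frac{1+\rho}{2z}.\tag{6}$$

Substituting in (5),

$$b\le a+\frac{(1+\rho)a}{2z}+\frac{zK}m+\left(1+\frac\rho2\right)\frac Km.$$

The infimum over $z>0$ of the two middle terms is $\sqrt{2(1+\rho)aK/m}$, which gives (3).

For a loss in $[0,1]$, apply the binary case to pairs $(h,\omega)$ with loss $\mathbb I\{\ell(h(x),\phi(x))>\omega\}$. Let $\omega$ be uniform on $[0,1]$ and independent of $h$ under both prior and posterior. Then $a$, $b$ and the divergence are unchanged. ∎

**Corollary 6 (DEM, Theorems 18 and 17)** *Let $m\ge2$ and let the loss take values in $[0,1]$. With probability at least $1-\delta$, every $\mathbf q$ satisfies*

*(i) the bound (1), provided $m\le\rho^*u$;*

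*(ii) the bound (2), with no restriction on $u$.*

**Proof** (i) We have $K\le K_2$ and $\frac1m+\frac1u=\frac N{um}$. If $m\le2u$, then $\frac1m+\frac1{2u}\le\frac2m$, and (3) implies (1) term by term. For the remaining ratios $2<\rho\le\rho^*$, Appendix A estimates $g$ slightly more carefully and shows that the last term of (3) can again be replaced by $2K/m$.

(ii) The function $(\ln x)/(x-1)$ decreases for $x>1$, so $K/m\le K_1/(m-1)$. Also $\sqrt{N/u}\le N/u$ and $1+\rho/2\le2N/u$. Thus (3) implies (2) term by term. ∎

By Proposition 1, the constant $\rho^*$ in (i) cannot be increased.

**Remark 7** *The proof shares Markov's and Jensen's inequalities with those of DEM and of Bégin et al. (2014). Those proofs exponentiate a nonlinear function of the training error and the full sample risk. To reach a bound such as (1) along that route, one must estimate binomial coefficients, control an exponential moment, invoke joint convexity, invert the relative entropies, and convert the full sample risk to the test error. Here the exponent is linear. Its moment is bounded by multiplying out a product, averaging over $\mathbf q$ is exact, and solving for the test error is a division.*

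### 4.2 Bounds for Deterministic Classifiers

Let $\mathbf p$ be discrete. Taking $\mathbf q$ to be a point mass at $h$ gives $D(\mathbf q\|\mathbf p)=\ln(1/\mathbf p(h))$, so Corollary 6(i) contains DEM's Corollary 23 for $m\le\rho^*u$. Their other deterministic bound has no $\ln m$ term and follows from Lemma 4.

**Theorem 8 (DEM, Theorem 22)** *Let the loss take values in $[0,B]$. With probability at least $1-\delta$, every $h$ with $\mathbf p(h)>0$ satisfies*

$$b_h\le a_h+B\sqrt{\frac{m+u}u\cdot\frac{u+1}u\cdot\frac{L_h}{2m}},\qquad L_h=\ln\frac1{\mathbf p(h)}+\ln\frac1\delta.$$

**Proof** Let $\mu_h=(ma_h+ub_h)/N$, which does not depend on the split. Lemma 4 with $\lambda=4\varepsilon/(B^2V_N)$ and Markov's inequality give

$$\mathbf{Pr}\{b_h-\mu_h>\varepsilon\}\le e^{-2\varepsilon^2/(B^2V_N)}.$$

For $\varepsilon=B\sqrt{V_NL_h/2}$ the right side is $\mathbf p(h)\delta$, and these probabilities sum to at most $\delta$. The claim follows because $b_h-a_h=\frac Nm(b_h-\mu_h)$ and $V_N=\frac{(u+1)m}{u^2N}$. ∎

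## 5. Bounds for Compression and Clustering

The priors that DEM construct from the unlabeled points can be inserted in Theorem 8 exactly as in their paper. For small training errors they suggest using their Corollary 23 instead. The following version of that suggestion is valid for all $m$ and $u$.

**Corollary 9** *For binary classification, each of the following holds with probability at least $1-\delta$.*

*(i) Fix a deterministic rule that builds a hypothesis from the unlabeled full sample and a labeled subset of it. Every $h$ built from $s$ points, $1\le s\le m$, satisfies (3) with $a=a_h$, $b=b_h$ and $K=s\ln\frac{2eN}s+\ln\frac{m(m+1)}\delta$.*

*(ii) Fix, before the split, a partition of the full sample into $\tau$ clusters for each $\tau=1,\dots,c$. Every labeling $h$ that is constant on the clusters of the $\tau$th partition satisfies (3) with $a=a_h$, $b=b_h$ and $K=\tau\ln2+\ln\frac{c(m+1)}\delta$.*

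**Proof** In (i), choose $s$ uniformly and then a labeled $s$-subset uniformly. This gives a prior with $1/\mathbf p(h)\le m2^s\binom Ns\le m(2eN/s)^s$. In (ii), choose $\tau$ uniformly and then the cluster labels uniformly, so that $1/\mathbf p(h)\le c2^\tau$. Apply Theorem 5 to point masses. ∎

## 6. Concluding Remarks

The explicit learning curves for Gibbs classifiers all follow from the linear inequality (4). That inequality also explains the threshold $\rho^*$. When $a=0$, letting $t\to m$ in (4) gives

$$b\le\frac K{u\ln(1+m/u)},$$

and the example in Proposition 1 attains this asymptotically at any fixed ratio. The right side is at most $2K/m$ exactly when $m/u\le\rho^*$. Our aim has been a simple proof of an explicit formula, and the implicit bounds of Vapnik (1982) and Bégin et al. (2014) can be numerically tighter.

Two questions are left open here.

1. The term $\ln(m+1)$ pays for choosing $t$ after seeing the split. How far can it be reduced without lengthening the proof?
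2. Theorem 8 needed a separate lemma. Can its exact constant also be obtained from a product expansion like that of Lemma 2?

## Appendix A. Proof of Corollary 6(i) for $2<\rho\le\rho^*$

**Proof** We start from (5), which holds for losses in $[0,1]$ by the last step of the proof of Theorem 5. For $v>0$ define $\psi(v)$ by

$$\frac v{\ln(1+v)}=1+\frac v2-v^2\psi(v).$$

The left side equals $\int_0^1(1+v)^\theta\,d\theta$. Taylor's formula with integral remainder therefore gives

$$\psi(v)=\int_0^1\!\!\int_0^1\theta(1-\theta)(1-\sigma)(1+\sigma v)^{\theta-2}\,d\sigma\,d\theta,$$

so $\psi$ is decreasing.

Put $d=\rho/2-1$, so that $0<d<1/3$. Since $\rho\le\rho^*$, we have $\rho/\ln(1+\rho)\le2$, that is, $\rho^2\psi(\rho)\ge d$. Taking $v=\rho/(1+z)\le\rho$, we get

$$g(z)=1+z+\frac\rho2-\frac{\rho^2\psi(v)}{1+z}\le2+z+d-\frac d{1+z}=2+w,\qquad w=z\left(1+\frac d{1+z}\right).$$

Since $\rho>2$, we also have $\frac\rho{2(1+\rho)}>\frac13>d$. The middle expression in (6) is thus

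$$1+\frac{1+\rho}{2z}\left(1-\frac\rho{2(1+\rho)}\cdot\frac1{1+z}\right)\le1+\frac{1+\rho}{2z}\left(1-\frac d{1+z}\right)\le1+\frac{1+\rho}{2w}.$$

Inserting both estimates in (5) gives

$$b\le a+\frac{(1+\rho)a}{2w}+\frac{wK}m+\frac{2K}m.$$

As $z$ ranges over $(0,\infty)$, so does $w$. Taking the infimum yields

$$b\le a+\sqrt{\frac Nu\cdot\frac{2aK}m}+\frac{2K}m,$$

which implies (1) because $K\le K_2$. ∎
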